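# How many dimensions can the shared-neighbor statistic identify?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brito, Quiroz and Yukich estimate the intrinsic dimension $m$ of a data set by counting shared nearest neighbors and comparing the count with simulations on $n$ uniform points in unit cubes. We determine the range of one such calibration. Given unlimited data and unlimited replications, the procedure reports $\min(m,J_n)+O(1)$, where $J_n\sim\sqrt{2\log n/\log(4/3)}$. Reaching dimension $m$ therefore takes $n=(4/3)^{m^2/2}m^{3m/2}e^{O(m)}$ calibration points. The proof rests on an expansion of the mean of the statistic in which $m$ and $n$ grow together. We also show that, for first neighbors, the limit of the statistic increases strictly through all dimensions. This proves the identifiability hypothesis of the original consistency theorem for that statistic.

*Keywords:* intrinsic dimension; nearest neighbor graph; boundary effects; high dimensional asymptotics.

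## 1. Introduction

High dimensional data often lie on a manifold of much smaller dimension $m$, and sometimes all that is recorded is which observations are near which. Brito, Quiroz and Yukich [3] estimate $m$ from this information alone. One of their statistics, $U_n^k$, counts the neighbors, among the $k$ nearest, that pairs of sample points have in common. It converges to a constant $\mu_k(m)$ that does not depend on the density. The constants are learned once, by simulation on samples of size $n$ from unit cubes, and a new data set is assigned the dimension that fits best. Consistency is proved in [3] as all sample sizes grow, assuming that the constants are distinct.

We ask how many dimensions one calibration of size $n$ can serve. The answer is

$$J_n:=\sqrt{\frac{\log n}{\lambda}}-\frac{3}{8\lambda}\log\log n,\qquad \lambda:=\log\frac2{\sqrt3},\tag{1}$$

up to an additive constant. This is far below the familiar ceiling of order $\log n$ given by Eckmann and Ruelle [4] for the correlation dimension. The reason is that consecutive constants differ by about $m^{-1/2}(3/4)^{m/2}$, while the faces of the cube raise the simulated mean by about $mn^{-1/m}$.

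The constants were studied by Newman, Rinott and Tversky [10], Schilling [12] and Henze [6]. That they approach $k^2/2$ goes back to [10,12], and the corresponding Poisson limits are in [10,15]. Yao [14] obtained the sharp rate $m^{-1/2}(4/(3\sqrt3))^m$ for neighbor counts between two independent Poisson processes. For a single process the rate turns out to be slower.

The number $2\mu_1(m)$ also enters the null variance of the Azadkia–Chatterjee coefficient. In that setting Han and Huang [5, Lemma 1.1] show that its supremum is less than 2 and its upper limit is at most 1. They obtain monotonicity for the simpler constant that counts mutual neighbors. We prove that $2\mu_1(m)$ increases strictly to 1. Kleindessner and von Luxburg [7] avoid the identifiability question by using other statistics and letting $k\to\infty$.

For fixed $m$, boundary corrections of order $n^{-1/m}$ are known for nearest neighbor distances [8]. That the limits in $m$ and $n$ need not commute was observed in [10], and Low et al. [9] attribute large in-degrees to boundaries and density gradients. Our question needs the boundary correction with small *relative* error, uniformly in $n$, even when the correction is exponentially small in $m$.

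Section 2 describes the procedure, and Section 3 examines its published calibration. Section 4 contains the theorems and their proofs.

## 2. The statistic and its calibration

Write $y\to x$ if $x$ is one of the $k$ nearest neighbors of $y$ in a set $\mathcal X$, and let $c_k(x,\mathcal X)$ be the number of such $y$. For an i.i.d. sample $\mathcal X_n=\{X_1,\dots,X_n\}$, put

$$U_n^k:=\frac1n\sum_{i=1}^n\binom{c_k(X_i,\mathcal X_n)}2,\qquad \mu_k(m):=\mathbb E\binom{c_k(\mathbf 0,\mathcal H\cup\{\mathbf 0\})}2,$$

where $\mathcal H$ is a homogeneous Poisson process in $\mathbb R^m$.

By *$m$-dimensional data* we mean i.i.d. points on a closed $m$-dimensional $C^1$ submanifold of Euclidean space. Their density is supported on a compact $C^1$ submanifold-with-boundary, where it is bounded away from zero and infinity. For such data, $U_{n'}^k\to\mu_k(m)$ almost surely as $n'\to\infty$ [3, Theorem 1].

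For $n$ uniform points in $[0,1]^j$, set

$$\mu_{k,n}(j):=\mathbb EU_n^k,\qquad \sigma_{k,n}^2(j):=n\operatorname{Var}U_n^k.$$

For fixed $j$ and $n\to\infty$, it is known ([11, Theorem 2.1], [1, Section 5]) that

$$\mu_{k,n}(j)\to\mu_k(j),\qquad \sigma^2_{k,n}(j)\ \text{has a positive finite limit}.\tag{2}$$

The procedure of [3] estimates these two parameters from $L$ simulated samples, for each $j$ in a finite set $F$. Call the estimates $\tilde\mu_j$ and $\tilde\sigma_j^2$. Given $n'$ data points, it weights each $j\in F$ by the $N(\tilde\mu_j,\tilde\sigma_j^2/n')$ density at $U_{n'}^k$. The estimate $\tilde m$ is the weighted mean of $j$, rounded to the nearest integer.

Keep $n$ fixed and let $L,n'\to\infty$. The weights then concentrate on the minimizers over $F$ of

$$Z_j:=\frac{|\mu_k(m)-\mu_{k,n}(j)|}{\sigma_{k,n}(j)}.\tag{3}$$

Almost surely, $\tilde m$ eventually lies between the smallest and the largest minimizer.

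## 3. The published Monte Carlo calibration

Table 1 of [3] gives the following values for $k=1$ and $n=1000$.

| $j$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| mean | .319 | .360 | .392 | .425 | .452 | .489 | .529 | .571 | .608 | .645 | .690 |
| s.d. | .0176 | .0235 | .0233 | .0251 | .0275 | .0310 | .0303 | .0342 | .0419 | .0452 | .0459 |

The means grow almost linearly. By Theorem 1 below, however, every $\mu_1(m)$ lies in $[1/4,1/2)$, so the last five means exceed the limit in every dimension. Each point of $[1/4,1/2]$ is closer, in the standardized distance (3), to one of the first six means than to any of the last five. Hence, with this table, **the procedure eventually reports at most 7, whatever the true dimension**.

This is consistent with Table 8 of [3], where the mean squared error on the sphere $S^9$ stays between 10 and 12 as the sample grows. Theorem 3 shows how slowly the ceiling rises with $n$.

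## 4. Limit theory for the calibrated estimator

Throughout, $k$ is fixed. Positive constants $c,C$ may depend on $k$ and on the order of a moment, but never on $m$ or $n$.

### 4.1. Statement of results

**Theorem 1.** *We have $\frac14=\mu_1(1)<\mu_1(2)<\mu_1(3)<\cdots$, with limit $\frac12$.*

Let $Y,Y'$ be independent Gamma$(k,1)$ variables, and let $\Phi$ be the standard normal distribution function. Define

$$\varepsilon_m:=\sqrt{\frac2{\pi m}}\Big(\frac34\Big)^{(m-1)/2},\qquad a_k:=\frac32\,\mathbb EY^{1/3}\,\mathbb EY^{2/3}-\frac12\,\mathbb E\min\Big(\frac Y{Y'},\frac{Y'}Y\Big)^{1/3},$$

$$h(u):=\int_0^\infty\frac{\Phi'(v-u)}{\Phi(v)}\,dv,\qquad \kappa:=\frac2{\sqrt{2\pi e}}\int_0^\infty(h(u)-1)^2\,du.$$

The first term of $a_k$ is at least $2\pi/(3\sqrt3)$, so $a_k>0$. Also $\kappa>0$, since $h(0)=\log2$.

**Theorem 2.** *As $m\to\infty$,*

$$\mu_k(m)=\frac{k^2}2-(a_k+o(1))\,\varepsilon_m.\tag{4}$$

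*Moreover, uniformly in $n\ge m^m$, with $t:=mn^{-1/m}$,*

$$\mu_{k,n}(m)=\mu_k(m)+(1+o(1))\frac{k^2}2\big(e^{\kappa t}-1\big)+O(2^{-m}).\tag{5}$$

**Remarks.** (i) Theorem 1 verifies, for $U_n^1$, the hypothesis of distinct limits in [3, Theorem 4]. It also shows that choosing the $j\ge1$ for which $\mu_1(j)$ is nearest to $U^1_{n'}$ is strongly consistent. That rule needs no simulation, since $\mu_1(j)$ is the integral (10).

(ii) By (4), $\mu_k(m)$ is strictly increasing from some dimension $m_0(k)$ on. We take $m_0(1)=1$. For $k\ge2$ we have not proved monotonicity in low dimensions.

### 4.2. Geometric preliminaries

Let $m\ge2$. Fix $x\in\mathbb R^m$ and a multiple $\nu$ of Lebesgue measure, which we call mass. Let $B_y$ be the open ball with center $y$ and radius $|y-x|$, and put $s=\nu(B_y)$. In polar coordinates about $x$, $\nu(dy)$ is the product of $ds$ and the uniform law of the direction.

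Take $\mathcal H$ to have intensity $\nu$, and put $\chi=\mathbf 1\{y'\in B_y\}$ and $\chi'=\mathbf 1\{y\in B_{y'}\}$. The Mecke formula gives

$$2\mu_k(m)=\iint P\big[\mathcal H(B_y)\le k-1-\chi,\ \mathcal H(B_{y'})\le k-1-\chi'\big]\,\nu(dy)\,\nu(dy').\tag{6}$$

Let $\gamma_j:=(\int_0^\pi\sin^j)^{-1}$ and $P_j(\alpha):=\gamma_j\int_0^\alpha\sin^j$. The $\gamma_j$ increase, and

$$\gamma_0=\frac1\pi,\quad\gamma_1=\frac12,\quad\gamma_{j+2}=\frac{j+2}{j+1}\gamma_j,\quad\gamma_{j-1}\gamma_j=\frac j{2\pi}.$$

The angle $\Theta$ between two independent uniform directions has density $f_m(\theta)=\gamma_{m-2}\sin^{m-2}\theta$.

**Lemma 1.** *Let $0<\alpha<\pi/2$, $z=\sin\alpha$, $0\le b\le1$ and $\Delta=\gamma_jz^{j+1}\cos\alpha/(j+1)$. Then, at $\alpha$,*

$$P_j\le\frac{z^j}2,\qquad P_j-P_{j+1}\ge\frac{\Delta}{1+z},\qquad P_{j+1}-bP_{j+2}\le\frac{z(1-bz)}{1-z^2}\,\Delta.$$

*Proof.* Differentiation shows that $P_j-P_{j+2}=\Delta$. Project a uniform point of the unit sphere of $\mathbb R^{j+2}$ on a plane. The projection has a uniform angle, and its squared length exceeds $r\in(0,1)$ with probability $(1-r)^{j/2}$. Hence

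$$P_j(\alpha)=\frac1\pi\int_0^\alpha\rho(\phi)^j\,d\phi,\qquad \rho(\phi)=\Big(1-\frac{\cos^2\alpha}{\cos^2\phi}\Big)^{1/2}\le z.$$

The inequalities follow, because $1/(1+\rho)$ decreases in $\rho$ and

$$\frac{\rho(1-b\rho)}{1-\rho^2}=\frac\rho{1+\rho}+(1-b)\frac{\rho^2}{1-\rho^2}$$

increases. □

**Lemma 2.** *Suppose that $B_y,B_{y'}$ have masses $s,s'$, and that $y-x$ and $y'-x$ make an angle $\theta$. With $v=\frac12|\log(s/s')|$, the mass of $B_y\cap B_{y'}$ is*

$$V_m(s,s',\theta)=\sqrt{ss'}\,\gamma_m\int_\theta^\pi\cos^m\frac\phi2\;R_m(\phi)\,d\phi,\qquad R_m(\phi):=\Big(1+\frac{\sinh^2(v/m)}{\sin^2(\phi/2)}\Big)^{-m/2}.\tag{7}$$

*For fixed $v$ and $\phi\ge\pi/3$, we have $R_m(\phi)\le R_{m+1}(\phi)$.*

*Proof.* Let $r,r'$ be the radii. The height of the triangle $xyy'$ from $x$ is

$$\rho=\frac{rr'\sin\theta}{(r^2+r'^2-2rr'\cos\theta)^{1/2}}.$$

Let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$. The derivative of the volume of the intersection with respect to $|y-y'|$ is $-\omega_{m-1}\rho^{m-1}$, and $\partial|y-y'|/\partial\theta=\rho$. The intersection is empty at $\theta=\pi$, and $\omega_{m-1}/\omega_m=\gamma_m$. This gives (7).

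For the last claim it suffices that $\psi(r)/r$ be nondecreasing, where

$$\psi(r):=\log\frac{\cosh2r-\cos\phi}{1-\cos\phi}.$$

The function $r\psi'-\psi$ vanishes at 0, and its derivative has the sign of $1-\cos\phi\cosh2r$. So it either increases throughout, or increases and then decreases. Its limit at infinity is $\log(2-2\cos\phi)\ge0$. It is therefore nonnegative. □

Since $R_m\le1$,

$$V_m(s,s',\theta)\le\sqrt{ss'}\,w_m(\theta),\qquad w_m(\theta):=2P_m\Big(\frac{\pi-\theta}2\Big)\le\cos^m\frac\theta2.\tag{8}$$

Put $\beta:=\max_\theta\sin\theta\cos(\theta/2)=4/(3\sqrt3)$, which is less than $\sqrt3/2$. Then

$$\mathbb E\,w_m(\Theta)\le C\sqrt m\,\beta^m.\tag{9}$$

### 4.3. Proof of Theorem 1

For $k=1$, the integrand in (6) is $(1-\chi)(1-\chi')e^{-s-s'+V_m}$. By symmetry take $s'=us$ with $u<1$. The constraint is then $\theta\ge\theta_m:=\arccos(u^{1/m}/2)$, and $\theta_m\in(\pi/3,\pi/2)$. Integrating out $s$ gives

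$$\mu_1(m)=\int_0^1\Big\{1-P_{m-2}(\theta_m)+\int_{\theta_m}^\pi f_m\,G(z_m)\,d\theta\Big\}\frac{du}{(1+u)^2},\tag{10}$$

where $G(z):=(1-z)^{-2}-1$ and $z_m:=V_m(1,u,\theta)/(1+u)$. For $m=1$ the two points must lie on opposite sides of $x$, and the braces are replaced by $1/2$. Thus $\mu_1(1)=1/4<\mu_1(2)$.

As $m$ grows, fewer angles are excluded but the balls overlap less. We show that the first effect wins. Since $\theta_{m+1}\le\theta_m$, we have $\mu_1(m+1)-\mu_1(m)\ge\mathcal G_m-\mathcal L_m$ for $m\ge2$, where

$$\mathcal G_m:=\int_0^1(P_{m-2}-P_{m-1})(\theta_{m+1})\frac{du}{(1+u)^2},$$

$$\mathcal L_m:=\int_0^1\int_{\pi/3}^\pi\big[f_mG(z_m)-f_{m+1}G(z_{m+1})\big]_+\,d\theta\,\frac{du}{(1+u)^2}.$$

*The gain.* Since $\int_0^1(1+u)^{-2}\log u\,du=-\log2$, Jensen's inequality gives

$$\int_0^1u^{1/(m+1)}(1+u)^{-2}du\ge\tfrac12\,4^{-1/(m+1)}.$$

By Lemma 1 and $\sin\theta_{m+1}\ge\sqrt3/2$,

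$$\mathcal G_m\ge\frac{2-\sqrt3}2\,\frac{\gamma_{m-2}}{m-1}\Big(\frac34\Big)^{(m-1)/2}4^{-1/(m+1)}.\tag{11}$$

For $m=2$ we use instead $(P_0-P_1)(\alpha)\ge\frac16\cos\alpha$ on $[\pi/3,\pi/2]$, which follows from $\arcsin r\le\pi r/3$ on $[0,1/2]$. This gives $\mathcal G_2\ge4^{-1/3}/24$.

*The loss.* We have $f_{m+1}\ge f_m\sin\theta$, and $G$ is convex with $G(0)=0$. So the bracket in $\mathcal L_m$ is at most

$$f_m\,G'(z_m)\,(z_m-z_{m+1}\sin\theta)_+.$$

By (8), $G'(z_m)\le2(1-P_m(\pi/3))^{-3}$. By Lemma 2,

$$z_m-z_{m+1}\sin\theta\le\frac{\sqrt u}{1+u}\int_\theta^\pi R_m(\phi)\cos^m\frac\phi2\Big[\gamma_m-\gamma_{m+1}\sin\theta\cos\frac\phi2\Big]d\phi.$$

The last bracket is positive, because $\beta<4/5\le\gamma_m/\gamma_{m+1}$. We may therefore replace $R_m$ by 1, which turns the integral into $w_m-w_{m+1}\sin\theta$.

Substitute $a=\sin(\theta/2)$, and put $g=2a(1-a^2)\le\beta$. Lemma 1, with $j=m-1$, $\alpha=(\pi-\theta)/2$ and $b=\sin\theta$, yields

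$$f_m\,(w_m-w_{m+1}\sin\theta)\,d\theta\le\frac{m-1}{\pi m}\,g^{m-1}(1-g)\,\frac{da}{a^2}.$$

As $\int_0^12\sqrt u\,(1+u)^{-3}du=\pi/8$, we obtain

$$\mathcal L_m\le\frac{m-1}{8m}\,\frac{K_m}{(1-P_m(\pi/3))^3},\qquad K_m:=\int_{1/2}^1g^{m-1}(1-g)\frac{da}{a^2}.\tag{12}$$

*Comparison.* We have $K_2=2\log2-\frac{143}{120}$, $K_3=\frac{481}{3840}$, and $K_m\le K_3\beta^{m-3}$ for $m\ge3$. For $m=2,3,4,5$, the values of $P_m(\pi/3)$ are

$$\frac13-\frac{\sqrt3}{4\pi},\qquad\frac5{32},\qquad\frac13-\frac{3\sqrt3}{8\pi},\qquad\frac{53}{512}.$$

The bounds above give:

| $m$ | 2 | 3 | 4 |
|---|---|---|---|
| $\mathcal G_m\ge$ | .0262 | .0177 | .0139 |
| $\mathcal L_m\le$ | .0234 | .0174 | .0136 |

For $m\ge5$, since $P_m(\pi/3)$ decreases in $m$, the ratio of the bound (11) to the bound (12) is at least

$$\frac{3(2-\sqrt3)}{K_3}\,4^{-1/6}\Big(\frac{459}{512}\Big)^3r_m>3.66\,r_m,\qquad r_m:=\Big(\frac98\Big)^{m-3}\frac{m\gamma_{m-2}}{(m-1)^2}.$$

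Each of $r_5,r_6,r_7$ exceeds $0.29$. For $m\ge6$,

$$\frac{r_{m+2}}{r_m}=\frac{81}{64}\,\frac{(m+2)(m-1)}{(m+1)^2}>1.$$

Hence $\mathcal G_m>\mathcal L_m$ for every $m\ge2$. The value of the limit follows from (4), proved next. □

### 4.4. Proof of Theorem 2

Let $Q(s):=P[\mathrm{Poisson}(s)\le k-1]$ and $q(s):=P[\mathrm{Poisson}(s)=k-1]$. Then $q=-Q'$ is the density of $Y$, $\int_0^\infty Q=k$, and $q(s)\le Q(s)\le Ce^{-s/2}$.

*Proof of (4).* Replace the probability in (6) by the product of its marginals,

$$(Q(s)-\chi q(s))\,(Q(s')-\chi'q(s')).$$

The error is at most $\min(2V_m,\,Ce^{-\max(s,s')/2})$. Split the integral at $\max(s,s')=4m$. By (8) and (9), the total error is $O(m^{7/2}\beta^m)=o(\varepsilon_m)$.

Put $\tau_m(u):=P[2\cos\Theta>u^{1/m}]$. Averaging over the angle gives

$$\mathbb E\chi=\tau_m(s'/s),\qquad \mathbb E\chi\chi'=\tau_m(\max(s/s',s'/s)).$$

Uniformly for $r$ in compact subsets of $(0,1)$,

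$$P[\cos\Theta>r]\sim\frac{(1-r^2)^{(m-1)/2}}{r\sqrt{2\pi m}}.$$

Thus $\tau_m(u)/\varepsilon_m\to u^{-1/3}$ for each $u>0$.

For $m\ge3$ the density of $\cos\Theta$ is log-concave, so $w\mapsto\log\tau_m(e^w)$ is concave. Comparing with its chord over $[0,1]$ gives $\tau_m(u)\le C\varepsilon_m(1+u^{-1/2})$ for large $m$. Dominated convergence and the identity $\int_0^\infty Q(s)s^{-1/3}ds=\frac32\mathbb EY^{2/3}$ now give (4). □

For (5), assume that $m$ is large and $n\ge m^m$. Normalize $\nu$ so that a ball of radius $\sqrt m$ has mass 1. Rescale the cube to $\mathcal K=[0,\ell]^m$ with $\nu(\mathcal K)=n$. Then

$$\ell=(1+o(1))\sqrt{2\pi e}\;m/t\ge4m.$$

For $x\in\mathcal K$ put

$$d_i:=\min(x_i,\ell-x_i),\qquad A(x):=\sum_ie^{-d_i},\qquad W(x):=\prod_ih(d_i).$$

If $x$ is uniform, the $d_i$ are independent and uniform on $[0,\ell/2]$. Hence, for fixed $b$,

$$\mathbb Ee^{bA}=O(1),\qquad\mathbb E[A^2e^{bA}]=O(t),\qquad\mathbb E\big[e^{bA};\ \min_i d_i\le8\sqrt m\big]=O(t\sqrt m).\tag{13}$$

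Define $H^{(p)}(x)$ as the integral of

$$P\big[\mathcal H(B_{y_j}\cap\mathcal K)+\#\{l\ne j:y_l\in B_{y_j}\}\le k-1\ \text{ for all }j\le p\big]$$

with respect to $\nu^p$, over those $y_1,\dots,y_p\in\mathcal K$ with $s_j:=\nu(B_{y_j})\le4^m$. Write $H=H^{(1)}$, and let $(r)_p$ denote the falling factorial.

**Lemma 3.** *Fix $p\ge1$. There are numbers $\delta_m\to0$ such that, uniformly in $x\in\mathcal K$ and $n\ge m^m$:*

(a) $\mathbb E[(c_k(X_1,\mathcal X_n))_p\mid X_1=x]=H^{(p)}(x)+O(2^{-m})$;

(b) $H\le Ce^{CA}$ *and* $|H^{(p)}-H^p|\le Cm^{-1}e^{CA}$;

(c) $|H-kW|\le\delta_mAe^{CA}+C2^{-m}$.

*In particular, every moment of $c_k(X_1,\mathcal X_n)$ is uniformly bounded.*

*Proof.* (a) The conditional moment equals $(n-1)_p/n^p$ times the same integral over all of $\mathcal K^p$, with $n-p-1$ uniform points in place of $\mathcal H$.

A ball of radius $r$ centered in $\mathcal K$ meets $\mathcal K$ in at least one orthant of the concentric ball of radius $\min(r,\ell/2)$. Since $s^{1/m}\le\ell$ and $\ell\ge4m$, this gives

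$$\nu(B_y\cap\mathcal K)\ge s^{1/3}\qquad\text{for }y\in\mathcal K,\ s>4^m.\tag{14}$$

By the Chernoff bound, the region $\max s_j>4^m$ contributes $O(2^{-m})$. Elsewhere all the balls lie within distance $8\sqrt m$ of $x$, in a set of mass $8^m$. On that set the binomial and Poisson processes are at total variation distance $O(8^m/n)$. The remaining error is thus $O(8^m4^{mp}/n)=O(2^{-m})$.

(b) As $\ell/2>8\sqrt m$, we may reflect coordinates, take $x=(d_1,\dots,d_m)$, and replace $\mathcal K$ by the positive orthant. For $S\subset\{1,\dots,m\}$, let $\mathcal K_S:=\{z:z_i\ge0\text{ for }i\in S\}$.

Let $\xi$ be uniform on the sphere of radius $\sqrt m$, and let $\eta$ be independent and uniform in the ball of that radius. Write $y=x+s^{1/m}\xi$, and define

$$g_S:=P[y+s^{1/m}\eta\in\mathcal K_S\mid\xi],\qquad H_S:=\int_0^{4^m}\mathbb E\big[\mathbf 1\{y\in\mathcal K_S\}\,Q(sg_S)\big]ds.$$

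Then $H=H_{\{1,\dots,m\}}$.

The length of a standard normal vector $Z$ is independent of its direction and exceeds $\sqrt m$ with probability at least $c$. So, if $\Psi\ge0$ is nondecreasing in the absolute value of each coordinate,

$$\mathbb E\Psi(\eta)\le\mathbb E\Psi(\xi)\le C\,\mathbb E\Psi(Z).\tag{15}$$

Let $y\in\mathcal K_S$ and $s\le4^m$. Given their absolute values, the $\eta_i$ have independent symmetric signs. Therefore $g_S\ge\mathbb E_\eta\,2^{-\#\{i\in S:\,4|\eta_i|>y_i\}}$. Jensen's inequality, (15) and $y_i\ge d_i-4|\xi_i|$ give

$$g_S\ge1/M,\qquad M:=\exp\sum_i\min\big(1,\,Ce^{4|\xi_i|-d_i}\big).$$

By (15) again, $\mathbb EM^r\le Ce^{CA}$ for each fixed $r$. In particular $H\le k\,\mathbb EM\le Ce^{CA}$.

The integrands of $H^{(p)}$ and $H^p$ are both at most $C\prod_j\exp(-s_j/(2pM_j))$, where the $M_j$ are independent copies of $M$. So the region $\max s_j>m$ contributes at most $Cm^{-1}e^{CA}$. On the remaining region the integrands differ by at most

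$$C\sum_{j\ne l}\big(\mathbf 1\{y_l\in B_{y_j}\}+\nu(B_{y_j}\cap B_{y_l})\big).$$

Given $y_j$, the set of $y_l\in B_{y_j}$ with $s_l\le m$ has mass at most $2mP_m(\pi/3)\le m(3/4)^{m/2}$. Together with (8) and (9), this shows that the region contributes an exponentially small amount.

(c) Fix $D>0$ and take $S=\{i:d_i<D\}$. Let $b(\xi)$ be the conditional probability, given $\xi$, that $4|\xi_i|+4|\eta_i|>d_i$ for some $i\notin S$. By (15),

$$\mathbb Eb\le C\sum_{i\notin S}e^{-4d_i}\le Ce^{-2D}A^2.$$

If $y\in\mathcal K_S\setminus\mathcal K$, then $b=1$. If $y\in\mathcal K$, then $0\le g_S-g_{\{1,\dots,m\}}\le b$. In either case the integrands of $H$ and $H_S$ differ by at most $C(1+s)\,b\,e^{-s/(2M)}$. By the Cauchy–Schwarz inequality,

$$|H-H_S|\le C\,\mathbb E[bM^2]\le Ce^{-D}Ae^{CA}.$$

Since $|h(u)-1|\le Ce^{-2u}$, the same bound holds for $|W-W_S|$, where $W_S:=\prod_{i\in S}h(d_i)$.

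Now fix $A_0$ and suppose that $A\le A_0$, so that $|S|\le A_0e^D$. Consider a sequence with $m\to\infty$ along which $|S|$ is constant and the $d_i$, $i\in S$, converge. The coordinates $(\xi_i,\eta_i)_{i\in S}$ converge in law to independent standard normals. Also $s^{1/m}\to1$, and $g_S\ge2^{-|S|}$ on $\{y\in\mathcal K_S\}$. By dominated convergence,

$$H_S\to\int_0^\infty\mathbb E\Big[\mathbf 1\{d_i+Z_i\ge0,\ i\in S\}\;Q\Big(s\prod_{i\in S}\Phi(d_i+Z_i)\Big)\Big]ds=kW_S.$$

By compactness, $H_S-kW_S\to0$ uniformly on $\{A\le A_0\}$. If $S\ne\emptyset$, then $A\ge e^{-D}$ and this difference is $o(1)A$. If $S=\emptyset$, it is $O(2^{-m})$.

Finally, on $\{A>A_0\}$ we have $|H-kW|\le Ce^{CA}\le CA_0^{-1}Ae^{CA}$. The constants $C$ do not depend on $D$ or $A_0$, and both may be taken arbitrarily large. This proves (c). □

*Proof of (5).* The mean in-degree is exactly $k$. So, for uniform $x$, Lemma 3(a) gives $\mathbb EH=k+O(2^{-m})$ and

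$$2\mu_{k,n}(m)=k^2+\mathbb E(H-k)^2+\mathbb E[H^{(2)}-H^2]+O(2^{-m}).\tag{16}$$

If $\min d_i>8\sqrt m$, then $H^{(2)}-H^2=2\mu_k(m)-k^2+O(2^{-m})$ by (6). On the complementary event we use Lemma 3(b), (4) and (13). Thus

$$\mathbb E[H^{(2)}-H^2]=2\mu_k(m)-k^2+O(tm^{-1/2}+2^{-m}).$$

By Fubini's theorem, as $r\to\infty$,

$$\int_0^rh=\int_0^\infty\Big(1-\frac{\Phi(v-r)}{\Phi(v)}\Big)dv=r+o(1).$$

So $\int_0^\infty(h-1)=0$. It follows that $\mathbb EW=1+o(t)$ and

$$\mathbb EW^2=\Big(1+\frac{2+o(1)}\ell\int_0^\infty(h-1)^2\Big)^m=e^{\kappa t}+o(t).$$

By Lemma 3(c) and (13), $\|H-kW\|_2=o(\sqrt t)+O(2^{-m})$. Hence

$$\mathbb E(H-k)^2=k^2(e^{\kappa t}-1)+o(t)+O(2^{-m}).$$

Substituting in (16) proves (5). □

### 4.5. Range of the dimension identification procedure

We can now answer the question of the Introduction. The candidate set below extends to about $\log n/\log\log n$, far beyond $J_n$.

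**Theorem 3.** *Fix $k$. There are constants $C_0$ and $n_0$ with the following property. Let the calibration size be $n\ge n_0$, and let $F=\{j\ge m_0(k):j^j\le n\}$. For $m$-dimensional data with $m\ge m_0(k)$, almost surely, for all sufficiently large $L$ and $n'$,*

$$\tilde m=m\quad\text{if }m\le J_n-C_0,\qquad\qquad|\tilde m-J_n|\le C_0\quad\text{if }m>J_n-C_0.$$

Inverting (1), the threshold for identifying dimension $m$ is

$$\log n=\lambda m^2+\tfrac32m\log m+O(m).$$

The proof needs bounds on the denominators in (3) that are uniform in the dimension. We obtain them from iterated differences, in the spirit of [2,13].

**Lemma 4.** *For large $m$ and $n\ge m^m$, we have $\sigma^2_{k,n}(m)\le C$. If also $t\le1/m$, then $\sigma^2_{k,n}(m)\ge c$.*

*Proof.* Let $N(\mathcal X)$ count the wedges $y\to v\leftarrow y'$, so that $N(\mathcal X_n)=nU_n^k$. Take four further uniform points $X_1',\dots,X_4'$. Let $\mathcal X^I$ be the sample with $X_i$ replaced by $X_i'$ for $i\in I$. For $1\le r\le4$, put

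$$\Delta_r:=\sum_{I\subset\{1,\dots,r\}}(-1)^{|I|}N(\mathcal X^I).$$

Let $\operatorname{Var}N=\sum_{j\ge1}v_j$ be the Hoeffding decomposition of the variance by order. Then

$$T_r:=\sum_j(j)_rv_j=2^{-r}(n)_r\,\mathbb E\Delta_r^2.$$

*Upper bounds.* Let $\Gamma$ be the undirected $(k+6)$-nearest neighbor graph on all $n+4$ points. After at most six points are deleted, every wedge is a two-edge path of $\Gamma$. Whether a given path is a wedge depends only on the deletions within $\Gamma$-distance 2 of its center. So a path contributes to $\Delta_r$ only if, for each $i\le r$, its center is within distance 2 of $X_i$ or $X_i'$.

The number of connected sets of $b$ vertices in $\Gamma$ is at most $C_b\sum_v\deg(v)^{b-1}$, as one sees by exploring each set from its vertex of largest degree. Lemma 3, applied with $k+6$ and $n+4$, therefore gives:

(∗) The expected number of tuples of bounded length and bounded $\Gamma$-diameter is $O(n)$.

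Apply (∗) to tuples formed by $r$ points and two nearby paths. Exchangeability gives $(n)_r\mathbb E\Delta_r^2\le Cn$. Hence $T_r\le Cn$, and $\operatorname{Var}N\le T_1\le Cn$.

*Lower bound.* By the Cauchy–Schwarz inequality,

$$T_2^2\le(T_4+4T_3+2T_2)\operatorname{Var}N.$$

It thus suffices to show that $P[\Delta_2\ne0]\ge c/n$.

Let $\mathcal E$ be the event that, in $\mathcal X_n$, the points $X_1,X_2$ have in-degree zero and share a neighbor. On $\mathcal E$ they are within $\Gamma$-distance 2. The probability that, in addition, another pair among $X_1,X_2,X_1',X_2'$ is within distance 4 is $O(n^{-2})$. For overlapping pairs this follows from (∗) for triples. For disjoint pairs, note that the squared number of close pairs is at most $n+4$ times the number of triples of diameter at most 8.

On the rest of $\mathcal E$, only paths near both $X_1$ and $X_2$ contribute, and $X_1',X_2'$ do not affect them. Therefore

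$$\Delta_2=N(\mathcal X_n)-N(\mathcal X_n\setminus\{X_1\})-N(\mathcal X_n\setminus\{X_2\})+N(\mathcal X_n\setminus\{X_1,X_2\}).$$

Deleting points of in-degree zero changes no other arrow. So this is the number of neighbors shared by $X_1$ and $X_2$, which is positive.

It remains to show that $P[\mathcal E]\ge c/n$. Fix a large $s_0$, and require that:

- $X_3=x$ is farther than $16\sqrt m$ from the boundary;
- $X_1=y_1$ and $X_2=y_2$ satisfy $s_1,s_2\in[s_0,s_0+1]$ and subtend an obtuse angle at $x$;
- no other point lies in $O:=B_{y_1}\cup B_{y_2}$.

Since $t\le1/m$, these requirements have probability at least $c(s_0)n^{-2}$. They make $X_3$ the nearest neighbor of both $X_1$ and $X_2$.

Consider a ball through $y_j$ centered at another sample point. Its mass $s$ is at least $s_0$, and at least half of that mass lies outside $O$. This is clear if $s\ge4(s_0+1)$. Otherwise its center lies outside $O$, because $|y_1-y_2|\ge\sqrt{2m}$. It then meets each $B_{y_i}$ inside a ball of radius $(\sqrt3/2+o(1))\sqrt m$, which has mass $o(1)$.

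By the Chernoff bound and (14), the conditional expected number of arrows into $\{y_1,y_2\}$ is at most

$$Ce^{-s_0/4}+C\int_{s_0}^\infty e^{-s/4}ds+o(1).$$

This is less than $1/2$ for large $s_0$ and $m$. The $n-2$ choices of an index in place of 3 give disjoint events. Hence $P[\mathcal E]\ge c/n$. □

*Proof of Theorem 3.* Put

$$e_j:=\frac{k^2}2-\mu_k(j),\qquad b_j:=\mu_{k,n}(j)-\mu_k(j),\qquad t_j:=jn^{-1/j}.$$

Then $Z_j=|e_j-e_m-b_j|/\sigma_{k,n}(j)$. By Theorems 1 and 2, for $j\ge m_0(k)$ we have $e_j\asymp\varepsilon_j$ and $e_{j+1}\le\varrho e_j$, with a constant $\varrho<1$. Moreover

$$\log(t_j/e_j)=\lambda j+\tfrac32\log j-\frac{\log n}j+O(1).$$

The explicit part of the right side has derivative at least $\lambda$ in $j$, and by (1) it is bounded at $j=J_n$.

Fix a small $\delta>0$. Use (5) and Lemma 4 for large $j$, and (2) for the finitely many others. They give a constant $C_1=C_1(\delta)$ such that, for large $n$ and $j\in F$:

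1. $\sigma_{k,n}(j)\le C$, and $\sigma_{k,n}(j)\ge c$ if $j\le J_n$;
2. $b_j\ge-\delta e_j$, and $b_j\le\delta e_j$ if $j\le J_n-C_1$;
3. $b_j-e_j\ge ct_j$ if $j\ge J_n+C_1$.

Here $c$ and $C$ do not depend on $\delta$.

Suppose that $m\le J_n-C_1$. Then $Z_m\le C\delta e_m$. For $j\ne m$, the numerator of $Z_j$ is at least $(1-\varrho-\delta)e_m$. If $\delta$ is small enough, $m$ is therefore the unique minimizer of (3).

Suppose that $m>J_n-C_1$, and let $j_0=\lfloor J_n-C_1\rfloor$. Then $Z_{j_0}\le Ce_{j_0}$. For $j<j_0$,

$$Z_j\ge ce_j\ge c\varrho^{-(j_0-j)}e_{j_0}.$$

For $j\ge J_n+u$ with $C_1\le u\le J_n$, we use $\log n\ge\lambda J_n^2$ and $t_{J_n}\asymp e_{j_0}$ to get

$$Z_j\ge ct_j\ge c\,t_{J_n}\exp\frac{\lambda J_nu}{J_n+u}\ge c'e^{\lambda u/2}e_{j_0},$$

where $c'>0$ depends on $C_1$ but not on $u$. So every minimizer lies within a bounded distance of $J_n$. The theorem follows from the description of $\tilde m$ at the end of Section 2. □

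**Remark.** Using the exact constants removes the calibration error, but the same boundary effect appears when the data themselves fill a cube. Suppose that $m\to\infty$ and $m^m\le n\le(4/3)^{m^2/2}$. Theorem 2, Lemma 4 and Chebyshev's inequality give $P[U_n^k>k^2/2]\to1$. For $k=1$, the observed statistic then exceeds its limit in every dimension.
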